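\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\MM}{\mathbb M}
\newcommand{\WW}{\mathbb W}
\newcommand{\II}{\mathbb I}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\range}{range}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{An Approximate $\mathcal S$-Lemma for Mixed-Integer Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of the integrality of uncertain parameters can be captured by semidefinite programming. The mean and covariance of a random vector with $L$ integer components satisfy the split inequalities: an integer combination of these components whose mean has fractional part $\theta$ has variance at least $\theta(1-\theta)$. We prove an approximate converse. If $\mu$ and $\Sigma\succ0$ satisfy the split inequalities, then some mixed-integer random vector has mean exactly $\mu$ and covariance $\alpha\Sigma$, where $\alpha=O(L)$. This order is optimal. The dual statement is an approximate $\mathcal S$-lemma for quadratic functions on a mixed-integer lattice. For distributionally robust quadratic programs with moment or Wasserstein ambiguity sets, it follows that the semidefinite approximation with split inequalities is no more conservative than enlarging the radius by a factor $O(\sqrt L)$. No such factor exists if integrality is ignored. Polynomially many split directions, chosen independently of the cost function, achieve the factor $O(\sqrt L\log^2(2L))$.
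\end{abstract}

\section{Introduction}

Robust and distributionally robust quadratic programs lead, once their constraints on the uncertainty are dualized, to conditions of the form
\begin{equation}\label{eq:nonneg}
q(\xi)\ge 0\qquad\forall \xi\in\MM:=\ZZ^L\times\RR^{K-L}.
\end{equation}
Here, $\xi$ collects the uncertain parameters, and $q$ is a quadratic function whose coefficients depend on the decisions and on the multipliers. Without integer parameters, \eqref{eq:nonneg} is a linear matrix inequality. This fact underlies the approximate $\mathcal S$-lemma of Ben-Tal, Nemirovski and Roos \cite{BNR}, which supplies a conservative semidefinite program (SDP) together with a bound on its conservativeness. With integer parameters, checking \eqref{eq:nonneg} is a closest vector problem.

Mittal, Gokalp and Hanasusanto \cite{MGH} give exact copositive reformulations of robust quadratic programs with mixed-integer uncertainty. They observe that the approximate $\mathcal S$-lemma covers only continuous parameters, and their experiments show that ignoring integrality can be expensive. Their own SDP approximation carries no bound on its conservativeness, and they leave the distributionally robust case for future work. We ask whether there is an approximate $\mathcal S$-lemma for integer parameters. That is, does some simple family of certificates for \eqref{eq:nonneg} lose only a factor that depends on the dimension, whatever the size of the data?

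The natural candidates are the \emph{split quadratics}
\[
\sigma_{w,k}(\xi)=(w^\top\xi-k)(w^\top\xi-k-1),\qquad w\in\WW:=\ZZ^L\times\{0\}^{K-L},\quad k\in\ZZ,
\]
which are non-negative on $\MM$. Taking expectations shows that the mean $\mu$ and covariance $\Sigma$ of any $\MM$-valued random vector satisfy, for all $w\in\WW$, the \emph{split inequality}
\begin{equation}\label{eq:split}
w^\top\Sigma w\ \ge\ \varphi(w^\top\mu),\qquad\text{where }\varphi(t)=(t-\lfloor t\rfloor)(\lfloor t\rfloor+1-t).
\end{equation}
In statistical physics this variance bound is known as Yamada's condition \cite{Yamada}. Burer and Letchford \cite{BL} study the split inequalities as valid inequalities for integer quadratic programming and show that they do not describe the convex hull in general. They are used to strengthen SDP relaxations in \cite{BT,PB}, and their closure is compared with the Chv\'atal--Gomory closure in \cite{WXY}. We are not aware of an earlier bound on how far \eqref{eq:split} is from characterizing means and covariances. In mixed-integer \emph{linear} programming, the split closure can be arbitrarily weak already with two integer variables \cite{BBCM}.

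The closest earlier results come from the geometry of numbers. H{\aa}stad \cite{Hastad} and Banaszczyk \cite{Ban} bound the distance from a point to a lattice by a single dual vector. Aharonov and Regev \cite{AR} average over many dual vectors and certify the squared distance within a factor $O(L)$. In our language, their argument produces an integer random vector whose second moment about $\mu$ is at most $O(L)\Sigma$, but whose mean need not be $\mu$. It uses only that $w^\top\Sigma w$ is at least the \emph{squared} distance from $w^\top\mu$ to $\ZZ$. Under that weaker hypothesis the mean cannot be preserved: for $L=1$, $\mu=\delta$ and $\Sigma=\delta^2$, any unbiased rounding has variance at least $\delta(1-\delta)$. The exact mean is needed as soon as a problem has linear costs or linear constraints. Unbiased roundings along a given basis are also known, see for example \cite{Ercan}, but their covariance bounds are dictated by the basis and not by a prescribed $\Sigma$.

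The contributions of this paper are the following.
\begin{enumerate}
\item We prove that the split inequalities characterize the means and covariances of mixed-integer random vectors up to a factor $\Theta(L)$ in the covariance, with no error in the mean. By duality, we obtain an approximate $\mathcal S$-lemma for \eqref{eq:nonneg}.
\item We deduce that the SDP approximation with split inequalities of a distributionally robust quadratic program is conservative by a factor $\Theta(\sqrt L)$ in the radius, in the worst case. A list of polynomially many directions that is independent of the cost function achieves $O(\sqrt L\log^2(2L))$.
\item We show that much richer cuts do little better. Even with all valid quadratic inequalities in $L/\log L$ integer linear forms, the factor in the covariance remains $\Omega(L/\log^2L)$.
\end{enumerate}
The proof of the first result has two steps. An inequality for Gaussians on lattices \cite{RS17} shows that, under \eqref{eq:split}, a discrete Gaussian of width $O(\sqrt L)$ has bias $O(1)$ in the metric of $\Sigma$. Rare lattice jumps then cancel this bias, and the reverse Minkowski theorem \cite{RS24} controls their cost.

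Our guarantees have two limitations. Constraints on $\xi$ other than integrality are imposed in expectation only. Moreover, we do not claim that the list of directions can be found in polynomial time, although it has to be found only once.

Section~\ref{sec:form} states the model. Section~\ref{sec:main} proves the main theorem and its dual form, and Section~\ref{sec:sdp} derives the guarantees for the SDP approximation. Section~\ref{sec:ext} treats concave costs and cuts of higher rank, and Section~\ref{sec:concl} concludes.

\paragraph{Notation:} Throughout, $L\ge1$, and $C$ and $c$ denote positive absolute constants that may change from line to line. We write $[n]=\{1,\dots,n\}$, $\II$ for the identity matrix, and $\|\cdot\|$ for the Euclidean norm. The distance from $t\in\RR$ to $\ZZ$ is $\|t\|_\ZZ$, so that $\varphi(t)\ge\|t\|_\ZZ/2$. A lattice $\Lambda$ is regarded as a full-rank lattice in its span, and $\Lambda^*$ is its dual in that span. We let $\nd(\Lambda)$ be the minimum of $\det(M)^{1/\operatorname{rank}M}$ over all nonzero sublattices $M\subseteq\Lambda$. In particular, every nonzero vector of $\Lambda$ has length at least $\nd(\Lambda)$. A \emph{rounding of $u$ in $\Lambda$} is a $\Lambda$-valued random vector with mean $u$. Finally, $\tau_n=10(\log_2n+2)$.

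\section{Problem Formulation}\label{sec:form}

We consider the problem of minimizing, over decisions $x$, the worst-case expected cost
\begin{equation}\label{eq:dro}
Z(x,r)=\sup_{\mathbb P\in\mathcal P(r)}\EE_{\mathbb P}\Big[\max_{i\in[I]}q_i(x,\xi)\Big],\qquad q_i(x,\xi)=\|A_i(x)\xi\|^2+b_i(x)^\top\xi+c_i(x).
\end{equation}
As in \cite{MGH}, $A_i$ and $b_i$ are affine in $x$, and $c_i$ is convex quadratic. The ambiguity set $\mathcal P(r)$ of radius $r>0$ consists of all mixtures $\mathbb P=\frac1J\sum_{j\in[J]}\mathbb P_j$ of distributions on $\MM$ such that
\[
\EE_{\mathbb P}[\xi]\in\mathcal M\qquad\text{and}\qquad \frac1J\sum_{j\in[J]}\EE_{\mathbb P_j}\big[(\xi-\hat\xi_j)(\xi-\hat\xi_j)^\top\big]\in r^2\,\mathcal U.
\]
We call the last average the \emph{dispersion matrix}. The points $\hat\xi_j\in\RR^K$ and the polyhedron $\mathcal M$ are given. The set $\mathcal U$ is a compact, convex, semidefinite representable set of positive semidefinite matrices. We assume that it contains a positive definite matrix, and that $0\preceq U'\preceq U\in\mathcal U$ implies $U'\in\mathcal U$. A supremum over the empty set is $-\infty$.

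For $q(\xi)=\xi^\top P\xi+b^\top\xi+b_0$ and $X=\left[\begin{smallmatrix}\Omega&m\\ m^\top&p\end{smallmatrix}\right]$, put $\langle q,X\rangle=\tr(P\Omega)+b^\top m+b_0p$. Each set of directions $\mathcal W\subseteq\WW$ defines the approximation
\begin{equation}\label{eq:sdp}
\begin{array}{rll}
Z^{\mathcal W}(x,r)=&\sup&\sum_{i,j}\langle q_i(x,\cdot),X_{ij}\rangle\\[1mm]
&\text{s.t.}&X_{ij}=\begin{bmatrix}\Omega_{ij}&m_{ij}\\ m_{ij}^\top&p_{ij}\end{bmatrix}\succeq0\quad\forall i\in[I],\ j\in[J]\\[3mm]
&&\sum_ip_{ij}=1/J\quad\forall j\in[J],\qquad\sum_{i,j}m_{ij}\in\mathcal M\\[1mm]
&&\sum_{i,j}\big(\Omega_{ij}-m_{ij}\hat\xi_j^\top-\hat\xi_jm_{ij}^\top+p_{ij}\hat\xi_j\hat\xi_j^\top\big)\in r^2\,\mathcal U\\[1mm]
&&\langle\sigma_{w,k},X_{ij}\rangle\ge0\quad\forall w\in\mathcal W,\ k\in\ZZ,\ i\in[I],\ j\in[J].
\end{array}
\end{equation}
Its value is convex in $x$. For a given $w$, only $k=\lfloor w^\top m_{ij}/p_{ij}\rfloor$ needs to be checked, and no $k$ does if $p_{ij}=0$. The split constraints can therefore be separated in time polynomial in $|\mathcal W|$ and the input size.

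\begin{ex}[Moment and Wasserstein Ambiguity]
With $J=1$ and $\mathcal U=\{U:0\preceq U\preceq\hat\Sigma\}$, we obtain a moment ambiguity set of the type studied in \cite{DY}. With $\mathcal U=\{U\succeq0:\tr(QUQ^\top)\le1\}$ and $\mathcal M=\RR^K$, we obtain the distributions on $\MM$ in the type-2 Wasserstein ball of radius $r$ around the samples $\hat\xi_j$, for the metric $\|Q(\xi-\xi')\|$.
\end{ex}

\begin{ex}[The Approximate $\mathcal S$-Lemma Bound]
Let $I=J=1$, take the second set $\mathcal U$ above, and let $\mathcal M$ be a polytope inside the ellipsoid $\|Q(\xi-\hat\xi_1)\|\le r$. Then \eqref{eq:sdp} with $\mathcal W=\emptyset$ is the conic dual of the approximate $\mathcal S$-lemma bound in \cite[Section 4.1]{MGH}. The value $Z$ is the analogous upper bound on the worst case over $\mathcal M\cap\MM$ with integrality enforced exactly.
\end{ex}

\begin{ex}[Ignoring Integrality]\label{ex:ignore}
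Let $K=L=J=1$, $\hat\xi_1=0$, $\mathcal M=\RR$ and $\mathcal U=[0,1]$, and take the newsvendor cost $\max\{\xi,-\xi\}$. Then $Z^\emptyset(x,r)\ge r$. Since $|\xi|\le\xi^2$ on $\ZZ$, we have $Z(x,\beta r)\le\beta^2r^2$. Thus $Z^\emptyset(x,r)\le Z(x,\beta r)$ forces $\beta\ge r^{-1/2}$, which is unbounded as $r\to0$.
\end{ex}

\section{An Approximate $\mathcal S$-Lemma}\label{sec:main}

Our main result is the following converse to \eqref{eq:split}.

\begin{thm}\label{thm:main}
There is a number $\alpha=\alpha_L$ with $1\le\alpha\le CL$ such that the following holds. If $\mu\in\RR^K$ and $\Sigma\succ0$ satisfy \eqref{eq:split} for all $w\in\WW$, then some $\MM$-valued random vector has mean $\mu$ and covariance $\alpha\Sigma$. No number $\alpha<L/(\pi e)^2$ has this property.
\end{thm}

\subsection{Gaussian Measures on Lattices}

Let $\rho_s(y)=\exp(-\pi\|y\|^2/s^2)$, and let $\rho_s(S)=\sum_{y\in S}\rho_s(y)$. For a lattice $\Lambda$ of rank $n$, define
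\[
f(y)=f_{\Lambda,s}(y)=\rho_s(\Lambda-y)/\rho_s(\Lambda).
\]
Let $W$ be the random vector on $\Lambda^*$ with probabilities proportional to $\rho_{1/s}$. Poisson summation and the symmetry of $\Lambda$ give the standard relations \cite{Ban}
\begin{equation}\label{eq:poisson}
f(y)=\EE\cos(2\pi W^\top y),\qquad\rho_s(y)\le f(y)\le1,\qquad\rho_{\sqrt2s}(\Lambda)\le2^{n/2}\rho_s(\Lambda).
\end{equation}
Let $G$ be the random vector on $\Lambda-y$ with probabilities proportional to $\rho_s$. Differentiating the first relation once and twice yields
\[
\EE G=-\frac{s^2}{f(y)}\EE\big[W\sin(2\pi W^\top y)\big],\qquad
\EE GG^\top=\frac{s^2}{2\pi}\II-\frac{s^4}{f(y)}\EE\big[WW^\top\cos(2\pi W^\top y)\big].
\]
At $y=0$ the second identity shows that $\EE WW^\top\preceq\II/(2\pi s^2)$. With the Cauchy--Schwarz inequality and $\sin^2\le2(1-\cos)$, we obtain for every $y$
\begin{equation}\label{eq:moments}
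\|\EE G\|^2\le\frac{s^2(1-f(y))}{\pi f(y)^2},\qquad\EE GG^\top\preceq\frac{s^2}{2\pi}\Big(1+\frac1{f(y)}\Big)\II.
\end{equation}

We use the following published results. A lattice is \emph{stable} if $\det(\Lambda)=\nd(\Lambda)=1$. For a primitive sublattice $\Lambda'\subseteq\Lambda$, the quotient $\Lambda/\Lambda'$ is the projection of $\Lambda$ onto the orthogonal complement of $\Lambda'$.

\begin{thm}[\cite{Grayson,RS17,RS24}]\label{thm:known}
Let $\Lambda$ be a lattice of rank at most $n$.
\begin{enumerate}
\item[(i)] \emph{(Doubling inequality \cite{RS17})} For all $s$ and $y$, we have $f_{\Lambda,s}(y)^4\le f_{\Lambda,s}(2y)$.
\item[(ii)] \emph{(Reverse Minkowski theorem \cite{RS24})} If $s\le\nd(\Lambda)/\tau_n$, then $\rho_s(\Lambda)\le3/2$.
\item[(iii)] \emph{(Canonical filtration \cite{Grayson,RS24})} There are primitive sublattices $\{0\}=\Lambda_0\subset\dots\subset\Lambda_d=\Lambda$ and numbers $\ell_1<\dots<\ell_d$ such that $\Lambda_l/\Lambda_{l-1}$ is $\ell_l$ times a stable lattice. The dual of a stable lattice is stable.
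\end{enumerate}
\end{thm}

\subsection{Unbiased Rounding at Several Scales}

Let $\nu$ be a finite measure on $\Lambda$ with finite second moments. The \emph{Poisson sum} of $\nu$ is the sum of the points of a Poisson process with intensity $\nu$. It takes values in $\Lambda$, its mean is $\int z\,d\nu$, and its covariance is $\int zz^\top d\nu$.

\begin{lem}\label{lem:round}
Let $\Lambda$ have rank at most $n$.
\begin{enumerate}
\item[(a)] Every positive definite matrix is the covariance of a rounding of $0$ in $\Lambda$.
\item[(b)] Every $u$ in the span of $\Lambda$ has a rounding in $\Lambda$ with covariance at most $(\tau_n/\nd(\Lambda^*))^2\,\II$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The convex cone generated by the matrices $zz^\top$, $z\in\Lambda$, is dense in the positive semidefinite cone, so it contains every positive definite matrix. Take the Poisson sum of the corresponding measure, symmetrized under $z\mapsto-z$.

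(b) Put $s=\tau_n/\nd(\Lambda^*)$. By Theorem~\ref{thm:known}(ii), $W=0$ with probability at least $2/3$, so $f\ge1/3$ everywhere. By \eqref{eq:moments}, for every $y$ the $\Lambda$-valued vector $y+G$ has covariance at most $s^2\II$. The function $a\mapsto\log\sum_{z\in\Lambda}\rho_s(z)\exp(a^\top(z-u))$ is smooth, and it is coercive because $u$ is interior to the convex hull of $\Lambda$. Its gradient vanishes at a minimizer $a$. This says that $y+G$ has mean $u$ for $y=s^2a/(2\pi)$.
\end{proof}

The next lemma applies nearest plane rounding \cite{Babai} along the canonical filtration, as is done for covering radii in \cite{Dadush,RS24}. Part (d) is the form in which we use it to cancel a bias.

\begin{lem}\label{lem:scales}
Let $\Lambda\subset\RR^n$ have full rank, and put $\tau=\tau_n$. There are mutually orthogonal projectors $P_i$, $i\in\ZZ$, with sum $\II$, such that the following hold with $\Pi_i=\sum_{j\ge i}P_j$.
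\begin{enumerate}
\item[(a)] If $\Pi_i\ne0$, then $\Pi_i\Lambda$ is a lattice with dual $\Lambda^*\cap\range\Pi_i$, and $\nd(\Pi_i\Lambda)\ge2^{i-1}$.
\item[(b)] Every $u\in\ker\Pi_{i+1}$ has a rounding in $\Lambda$ with covariance at most $\tau^2\sum_{j\le i}4^jP_j$.
\item[(c)] Every $u\in\range\Pi_i$ lies within distance $2^{1-i}\tau\sqrt n$ of $\Lambda^*\cap\range\Pi_i$.
\item[(d)] For every $y\in\RR^n$ there is a finite measure $\nu$ on $\Lambda$ such that, with $B=\max_i2^i\|P_iy\|$,
\[
\int z\,d\nu=y,\qquad\int zz^\top d\nu\preceq3\tau B\,\II,\qquad\int|y^\top z|\,d\nu\le3\|y\|^2.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Take the canonical filtration. Let $P_i$ project onto the sum of the spans of those quotients $\Lambda_l/\Lambda_{l-1}$ for which $2^{i-1}<\ell_l\le2^i$.

(a) The set $\Pi_i\Lambda$ is the quotient of $\Lambda$ by a member of the filtration, which gives the first two claims. It is filtered by quotients with $\ell_l>2^{i-1}$. The determinant of any of its sublattices is at least the product of the determinants of the sublattices induced in these quotients, whose ranks add up to its rank. This gives the last claim.

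(b) We round a point $u$ in the span of $\Lambda_l$ by induction on $l$. By Lemma~\ref{lem:round}(b), the projection of $u$ has a rounding in $\Lambda_l/\Lambda_{l-1}$ with covariance at most $\tau^2\ell_l^2\II$. Lift it to a random vector $z\in\Lambda_l$. Conditionally on $z$, round the projection of $u-z$ onto the span of $\Lambda_{l-1}$ to a vector $z'\in\Lambda_{l-1}$. Then $z+z'-u$ is the sum of the two rounding errors. The second error has conditional mean zero, so $z+z'$ has mean $u$ and the covariance bounds add.

(c) The lattice $\Lambda^*\cap\range\Pi_i$ is filtered, in reverse order, by the lattices $\Lambda^*\cap\Lambda_l^\perp$. The quotients are the duals of those $\Lambda_l/\Lambda_{l-1}$ with $\ell_l>2^{i-1}$. The induction in (b) thus gives a rounding of $u$ in this lattice with covariance at most $\tau^24^{1-i}\II$. Taking the trace proves the claim.

(d) Put $y_i=P_iy$. Whenever $y_i\neq0$, let $\lambda_i=\|y_i\|/(\tau2^i)$, and let $Z_i$ be the rounding of $y_i/\lambda_i$ from (b). Since $\|y_i/\lambda_i\|=\tau2^i$, we have
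\[
\EE Z_iZ_i^\top\preceq2\tau^2\sum_{j\le i}4^jP_j.
\]
Let $\nu$ be the sum of the laws of the $Z_i$ with weights $\lambda_i$. Its first moment is $y$. As $\lambda_i\le B/(\tau4^i)$, its second moment is at most $2\tau B\sum_jP_j\sum_{i\ge j}4^{j-i}\preceq3\tau B\,\II$. Finally,
\[
\int|y^\top z|\,d\nu\le\sum_i\lambda_i\sqrt2\,\tau\sum_{j\le i}2^j\|y_j\|=\sqrt2\sum_{k\ge0}2^{-k}\sum_i\|y_i\|\,\|y_{i-k}\|\le2\sqrt2\,\|y\|^2.\qedhere
\]
\end{proof}

\subsection{From Split Inequalities to Integer Distributions}

Assume for now that $K=L$, and that $(\mu,\Sigma)$ satisfies the hypothesis of Theorem~\ref{thm:main}. Put $\Lambda=\Sigma^{-1/2}\ZZ^L$ and $m=\Sigma^{-1/2}\mu$. The hypothesis becomes $\|w\|^2\ge\varphi(w^\top m)$ for all $w\in\Lambda^*$. In dimension $N=L+1$, consider the mutually dual lattices
\[
\Gamma=\{(z-tm,\,t):z\in\Lambda,\ t\in\ZZ\},\qquad\Gamma^*=\{(w,\,w^\top m+k):w\in\Lambda^*,\ k\in\ZZ\},
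\]
and the unit vector $e_0=(0,1)$. Every $(w,\theta)\in\Gamma^*$ satisfies $\|w\|^2\ge\varphi(\theta)\ge\theta(1-\theta)$. In other words,
\begin{equation}\label{eq:voronoi}
\|\gamma\|^2\ge e_0^\top\gamma\qquad\forall\gamma\in\Gamma^*,
\end{equation}
so $e_0/2$ lies in the Voronoi cell of $\Gamma^*$. We use this fact twice. The first use gives a nearly unbiased rounding.

\begin{lem}\label{lem:bias}
There is a random vector $G$ on $\Lambda-m$ with $\|\EE G\|^2\le34$ and $\EE GG^\top\preceq16N\,\II$.
\end{lem}

\begin{proof}
Put $s^2=32N\ge64$ and $f=f_{\Lambda,s}$. Consider the even, $1$-periodic function $h(t)=f_{\Gamma^*,1/s}(te_0)$. For $0\le t\le1/2$, inequality \eqref{eq:voronoi} gives $\|\gamma-te_0\|\ge t$ for all $\gamma\in\Gamma^*$. Hence, by \eqref{eq:poisson},
\[
h(t)\le e^{-\pi s^2t^2/2}\,\frac{\rho_{\sqrt2/s}(\Gamma^*-te_0)}{\rho_{1/s}(\Gamma^*)}\le2^{N/2}e^{-\pi s^2t^2/2}.
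\]
For $1/4\le t\le1/2$ we have $\pi s^2t^2/4\ge\pi N/2$, and therefore
\begin{equation}\label{eq:h}
h(t)\le e^{-\pi s^2t^2/4}.
\end{equation}
By Theorem~\ref{thm:known}(i), $h(t)\le h(2t)^{1/4}$, so \eqref{eq:h} passes from $2t$ to $t$. It thus holds for all $|t|\le1/2$. We also have $h(t)\ge e^{-\pi s^2t^2}$ by \eqref{eq:poisson}. Integrating these bounds gives
\[
\int_{-1/2}^{1/2}t^2h(t)\,dt\le\frac4{\pi s^3},\qquad\int_{-1/2}^{1/2}h(t)\,dt\ge\frac{0.99}s.
\]

By definition, $h(t)$ is proportional to $\sum_{w\in\Lambda^*}\rho_{1/s}(w)\sum_{k\in\ZZ}\rho_{1/s}(w^\top m+k-t)$. After normalization, this is the density modulo $1$ of $W^\top m$ plus an independent centered Gaussian of variance $1/(2\pi s^2)$. The mean of $\cos2\pi t$ under this density is $e^{-\pi/s^2}f(m)$. Since $f(m)>0$ and $1-\cos2\pi t\le2\pi^2t^2$, we obtain
\[
1-f(m)\le1-e^{-\pi/s^2}f(m)\le2\pi^2\cdot\frac4{\pi s^3}\cdot\frac s{0.99}\le\frac{26}{s^2}.
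\]
In particular $f(m)\ge1/2$. Both claims now follow from \eqref{eq:moments} with $y=m$.
\end{proof}

The second use of \eqref{eq:voronoi} gives jumps in $\Gamma$, which we convert into jumps in $\Lambda$ that cancel the bias.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first treat $K=L$. Apply Lemma~\ref{lem:scales} to $\Gamma$, with $\tau=\tau_N$. By \eqref{eq:voronoi}, the origin is a closest point of $\Gamma^*\cap\range\Pi_i$ to $\Pi_ie_0/2$. Part (c) of the lemma thus gives $2^i\|P_ie_0\|\le2^i\|\Pi_ie_0\|\le4\tau\sqrt N$ for all $i$. By part (d), there is a finite measure $\nu$ on the points $\gamma=(u,t)$ of $\Gamma$ with
\[
\int u\,d\nu=0,\qquad\int t\,d\nu=1,\qquad\int\gamma\gamma^\top d\nu\preceq12\tau^2\sqrt N\,\II,\qquad\int|t|\,d\nu\le3.
\]

Let $G,G_1,G_2,\dots$ be independent copies of the vector in Lemma~\ref{lem:bias}, and put $b=\EE G$. Replace each point $(u,t)\in\Gamma$ by the random vector
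\[
u-\operatorname{sign}(t)\,(G_1+\dots+G_{|t|}).
\]
This vector lies in $\Lambda$, because $u\in\Lambda-tm$ and $G_j\in\Lambda-m$. It has mean $u-tb$ and covariance at most $16N|t|\,\II$. Integrating its law against $\nu$ gives a finite measure $\nu'$ on $\Lambda$ with
\[
\int z\,d\nu'=-b,\qquad\int zz^\top d\nu'\preceq\big(12\tau^2\sqrt N(1+\|b\|^2)+48N\big)\II.
\]
Let $Y$ be an independent Poisson sum of $\nu'$. Then $m+G+Y$ is a rounding of $m$ in $\Lambda$, and its covariance is at most $(\alpha-1)\II$, where
\[
\alpha=1+64N+420\,\tau_N^2\sqrt N\le CL.
\]
Adding an independent vector from Lemma~\ref{lem:round}(a) makes the covariance exactly $\alpha\II$. Multiplication by $\Sigma^{1/2}$ gives the required integer vector.

If $K>L$, partition $\mu$ and $\Sigma$ into integer and continuous blocks, indexed by $1$ and $2$. Let $\zeta$ be an integer vector with mean $\mu_1$ and covariance $\alpha\Sigma_{11}$. Append to it the vector $\mu_2+\Sigma_{21}\Sigma_{11}^{-1}(\zeta-\mu_1)+\eta$, where $\eta$ is an independent centered Gaussian with covariance $\alpha(\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12})$. The result has mean $\mu$ and covariance $\alpha\Sigma$.

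For the lower bound, it suffices to treat $K=L$, and a linear change of coordinates lets us replace $\ZZ^L$ by any lattice. Let $R$ be the radius of the ball of volume one in $\RR^L$, so that $R^2\ge L/(2\pi e)$. By the Minkowski--Hlawka theorem, there is a lattice $\Lambda$ of determinant one whose nonzero dual vectors all have length at least $R$. By comparing volumes, some point $\mu$ has distance at least $R$ from $\Lambda$. Since $\varphi\le1/4$, the matrix $\Sigma=\II/(4R^2)$ satisfies all split inequalities at $\mu$. If a $\Lambda$-valued vector has second moment at most $\alpha\Sigma$ about $\mu$, then $\alpha L/(4R^2)\ge R^2$, and so $\alpha\ge L/(\pi e)^2$.
\end{proof}

\subsection{The Dual Statement}

\begin{thm}[Approximate $\mathcal S$-Lemma]\label{thm:slemma}
Let $q(\xi)=\xi^\top P\xi+b^\top\xi+b_0$ be non-negative on $\MM$, and let $H\succ0$ satisfy $H\succeq P$. Then, for every $\hat\xi\in\RR^K$ and $\varepsilon>0$, the function
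\[
q(\xi)+\alpha_L(\xi-\hat\xi)^\top H(\xi-\hat\xi)+\varepsilon
\]
is the sum of a quadratic that is non-negative on $\RR^K$ and a non-negative combination of at most $\binom{L+2}2$ split quadratics.
\end{thm}

\begin{proof}
Let $\mathcal K$ be the convex cone generated by the split quadratics and the quadratics that are non-negative on $\RR^K$. Its dual consists of the matrices $X\succeq0$ with $\langle\sigma_{w,k},X\rangle\ge0$ for all $w$ and $k$. The dual contains $\II$, so its positive definite members are dense in it. After scaling, such a member $X$ is the moment matrix of a pair $(\mu,\Sigma)$ as in Theorem~\ref{thm:main}. Put $g(\xi)=(\xi-\hat\xi)^\top H(\xi-\hat\xi)$. Taking the expectation of $q$ under the distribution from that theorem gives
\[
0\le q(\mu)+\alpha\tr(P\Sigma)=\langle q,X\rangle+(\alpha-1)\tr(P\Sigma)\le\langle q+(\alpha-1)g,X\rangle.
\]
Thus $q+(\alpha-1)g$ lies in the closure of $\mathcal K$. Since $g+\varepsilon$ is interior to $\mathcal K$, the sum of the two lies in $\mathcal K$. The split quadratics belong to a space of dimension $\binom{L+2}2$, and Carath\'eodory's theorem completes the proof.
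\end{proof}

For instance, suppose that a convex quadratic cost is at most $\theta+\lambda\|Q(\xi-\hat\xi)\|^2$ on $\MM$, where $\lambda>0$ and $Q$ is invertible. Then the same bound with $\theta+\varepsilon$ and $(\alpha_L+1)\lambda$ in place of $\theta$ and $\lambda$ is certified by one linear matrix inequality and $O(L^2)$ split quadratics.

\section{Conservative Semidefinite Programming Approximation}\label{sec:sdp}

We now bound the conservativeness of \eqref{eq:sdp}. For a matrix $U$ of order $K$, let $U_{11}$ be its leading $L\times L$ block. Let $U^\star$ maximize $\det U_{11}$ over $\mathcal U$, and let $\kappa$ be the condition number of $U^\star_{11}$.

\begin{thm}\label{thm:dro}
For all $x$ and $r>0$,
\[
Z(x,r)\le Z^{\WW}(x,r)\le Z\big(x,\,C\sqrt L\,r\big),
\]
and the order $\sqrt L$ cannot be improved. Moreover, there is a set $\mathcal W\subset\WW$ that depends only on $\mathcal U$ and $L$, with $|\mathcal W|\le CL^2(L+\log\kappa)$, such that for all $x$ and $r>0$,
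\[
Z(x,r)\le Z^{\mathcal W}(x,r)\le Z\big(x,\,C\sqrt L\log^2(2L)\,r\big).
\]
\end{thm}

By Example~\ref{ex:ignore}, the continuous approximation $Z^\emptyset$ admits no such bound, even for $L=1$. The second part of the theorem rests on the following proposition. Its proof samples dual vectors as in \cite{AR}, once for each scale. Dual Gaussians at several scales are also used to embed flat tori in \cite{ART}.

\begin{prop}\label{prop:list}
Let $\Sigma_0\succ0$ have order $L$ and condition number $\kappa$. There is a set $\mathcal W\subset\ZZ^L$ with $|\mathcal W|\le CL^2(L+\log\kappa)$ such that the following holds. If $\mu\in\RR^L$ and $\Sigma\succeq0$ satisfy \eqref{eq:split} for all $w\in\mathcal W$, then $\mu$ has a rounding in $\ZZ^L$ with covariance at most $C\tau_L^4\tr(\Sigma_0^{-1}\Sigma)\,\Sigma_0$.
\end{prop}

\begin{proof}
Change coordinates so that $\Sigma_0$ becomes $\II$ and $\ZZ^L$ becomes $\Lambda=\Sigma_0^{-1/2}\ZZ^L$. Apply Lemma~\ref{lem:scales}, with $\tau=\tau_L$. We consider only the indices $i$ with $P_i\ne0$, of which there are at most $L$. For such an index, put
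\[
\Lambda'=\Pi_i\Lambda,\qquad s=s_i=2^{i}/(16\tau),\qquad f=f_{\Lambda',s},
\]
and let $d(y)$ be the distance from $y\in\range\Pi_i$ to $\Lambda'$. Nonzero vectors of $\Lambda'$ have length at least $2^{i-1}\ge2s$.

We first bound $f$. By Lemma~\ref{lem:scales}(a) and Theorem~\ref{thm:known}(ii), $\rho_{8s}(\Lambda'\setminus\{0\})\le1/2$. Raising each term to the power $32$ gives $\rho_{\sqrt2s}(\Lambda'\setminus\{0\})\le2^{-32}$. For $z\in\Lambda'$ let $a_z=\rho_s(z-y)$. Then $a_za_{z'}=\rho_{\sqrt2s}(z-z')\,\rho_{s/\sqrt2}(\frac{z+z'}2-y)$. Summing first over pairs with a fixed difference, and using \eqref{eq:poisson}, we get
\[
\Big(\sum_za_z-\max_za_z\Big)^2\le\sum_{z\ne z'}a_za_{z'}\le2^{-32}\rho_{s/\sqrt2}(\Lambda')\le2^{-31}.
\]
Consequently,
\begin{equation}\label{eq:fbound}
f(y)\le e^{-\pi d(y)^2/s^2}+10^{-4}.
\end{equation}

Next, draw $M=\lceil CL(L+\log\kappa)\rceil$ independent copies $w$ of the dual Gaussian $W$ associated with $f$. They belong to $\Lambda^*\cap\range\Pi_i$. Write $\avg$ for the sample average, and let $\hat f(y)=\avg\cos(2\pi w^\top y)$. With positive probability,
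\begin{equation}\label{eq:sample}
\avg ww^\top\preceq s^{-2}\II\qquad\text{and}\qquad\sup_y|\hat f(y)-f(y)|\le0.01.
\end{equation}
Indeed, \eqref{eq:poisson} gives $\EE\exp(\pi s^2\|W\|^2/2)\le2^{L/2}$, so $\EE\|W\|^4\le CL^2/s^4$. Chebyshev's inequality in the Frobenius norm then gives the first property with probability at least $2/3$. When it holds, $f$ and $\hat f$ are both $(2\pi/s)$-Lipschitz, and both are $\Lambda'$-periodic. The covering radius of $\Lambda'$ is at most $\sqrt L\,\lambda_{\min}(\Sigma_0)^{-1/2}$, whereas $16\tau s=2^i\ge\nd(\Lambda)\ge\lambda_{\max}(\Sigma_0)^{-1/2}$. The second property therefore follows from $|\hat f-f|\le0.005$ on a net of at most $(2L\kappa)^{CL}$ points. This holds with probability at least $2/3$ by Hoeffding's inequality.

Fix a sample satisfying \eqref{eq:sample}. We claim that, for all $y\in\range\Pi_i$,
\begin{equation}\label{eq:detect}
\avg\|w^\top y\|_\ZZ\ge10^{-3}\min\{1,\,d(y)/s\}.
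\end{equation}
If $d(y)\ge s/10$, then \eqref{eq:fbound} and \eqref{eq:sample} give $1-\hat f(y)\ge0.02$. The claim follows from $1-\cos2\pi t\le2\pi\|t\|_\ZZ$. If $d(y)<s/10$, then by periodicity we may assume that $y=d(y)u$ for a unit vector $u$. As $d(su)=s$, we have $1-\hat f(su)\ge0.94$. Since $1-\cos2\pi t\le0.2$ for $|t|\le0.1$, at least $37\%$ of the sample has $|sw^\top u|\ge0.1$. By \eqref{eq:sample}, at most $4\%$ has $|sw^\top u|>5$. Thus at least $30\%$ has $0.1\,d(y)/s\le|w^\top y|\le1/2$, which proves \eqref{eq:detect}.

Let $\mathcal W$ be the union of the samples over all $i$. Suppose that $(\mu,\Sigma)$ satisfies their split inequalities. Put $v=\tr\Sigma$, and let $d_i$ be the distance from $\Pi_i\mu$ to $\Pi_i\Lambda$. Since $\|w^\top\mu\|_\ZZ\le2w^\top\Sigma w$ on $\mathcal W$, relations \eqref{eq:sample} and \eqref{eq:detect} give
\[
\min\{1,\,d_i/s_i\}\le2000\,v/s_i^2.
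\]
Call $i$ \emph{coarse} if $s_i^2>2000v$. For coarse $i$ we get $d_i\le2000v/s_i<s_i$. If there is no coarse index, put $y=0$. Otherwise, let $i_0$ be the smallest one, translate $\mu$ by a lattice vector so that $\|\Pi_{i_0}\mu\|=d_{i_0}$, and put $y=\Pi_{i_0}\mu$. For every coarse $i$ we then have $\|\Pi_i\mu\|<s_i$, and hence $\|\Pi_i\mu\|=d_i$. It follows that $2^i\|P_iy\|\le C\tau v$ for all $i$.

By Lemma~\ref{lem:scales}(d), a Poisson sum rounds $y$ with covariance at most $C\tau^2v\,\II$. The vector $\mu-y$ has components only at indices $j$ that are not coarse, and these satisfy $4^j\le C\tau^2v$. Lemma~\ref{lem:scales}(b) rounds it with covariance at most $C\tau^4v\,\II$. The sum of the two roundings, taken independently, is the required vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dro}]
Let $\mathbb P\in\mathcal P(r)$, and partition $\MM$ according to the first index $i$ that attains the maximum in \eqref{eq:dro}. The moment matrices of the restrictions of $\mathbb P_j/J$ to the parts are feasible in \eqref{eq:sdp} and have the same objective value. Thus $Z\le Z^{\mathcal W}$ for every $\mathcal W$.

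Conversely, let $(X_{ij})$ be feasible in \eqref{eq:sdp}. Let $X^0$ be $1/(IJ)$ times the moment matrix with mean $\sum_{i,j}m_{ij}$ and covariance $\II$. It satisfies all split constraints. Replace each $X_{ij}$ by $(1-\delta)X_{ij}+\delta X^0$. This changes the objective by $O(\delta)$ and preserves every constraint except possibly the one involving $\mathcal U$. Each $X_{ij}$ is now $p_{ij}>0$ times the moment matrix of a pair $(\mu^{ij},\Sigma^{ij})$ with $\Sigma^{ij}\succ0$. For small $\delta>0$, our assumptions on $\mathcal U$ give
\[
D:=\sum_{i,j}p_{ij}\big(\Sigma^{ij}+(\mu^{ij}-\hat\xi_j)(\mu^{ij}-\hat\xi_j)^\top\big)\in2r^2\,\mathcal U.
\]
Suppose that we have $\MM$-valued vectors $\xi^{ij}$ with mean $\mu^{ij}$ and covariance at least $\Sigma^{ij}$. Let $\mathbb P_j$ be the mixture of their laws with weights $Jp_{ij}$. The resulting distribution $\mathbb P$ has its mean in $\mathcal M$. Because each $q_i$ is convex in $\xi$, its expected cost is at least $\sum_{i,j}\langle q_i(x,\cdot),X_{ij}\rangle$. It remains to choose the $\xi^{ij}$ with a small dispersion matrix and to let $\delta\to0$.

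For $\mathcal W=\WW$, take the $\xi^{ij}$ from Theorem~\ref{thm:main}. The dispersion matrix is at most $\alpha D$, so $\mathbb P\in\mathcal P(\sqrt{2\alpha}\,r)$.

For the second part, take $\mathcal W$ from Proposition~\ref{prop:list} with $\Sigma_0=U^\star_{11}$, and pad its vectors with zeros. The optimality condition for $U^\star$ reads $\tr(\Sigma_0^{-1}U_{11})\le L$ for all $U\in\mathcal U$. Hence the numbers $v_{ij}=\tr(\Sigma_0^{-1}\Sigma^{ij}_{11})$ satisfy $\sum_{i,j}p_{ij}v_{ij}\le2Lr^2$. Let $T$ be the matrix of the first $L$ columns of $U^\star$, multiplied on the right by $\Sigma_0^{-1}$. Its leading block is $\II$, and $T\Sigma_0T^\top\preceq U^\star$ by the Schur complement. Define
\[
\xi^{ij}=\mu^{ij}+T(\zeta^{ij}-\mu^{ij}_1)+\eta^{ij}.
\]
Here, $\zeta^{ij}$ is the rounding of the integer block $\mu^{ij}_1$ from Proposition~\ref{prop:list}, and $\eta^{ij}$ is an independent rounding of $0$ in $\ZZ^K$ with covariance $\Sigma^{ij}$. The vector $\xi^{ij}$ lies in $\MM$, and its covariance lies between $\Sigma^{ij}$ and $\Sigma^{ij}+C\tau_L^4v_{ij}U^\star$. The dispersion matrix is thus at most $D+C\tau_L^4Lr^2U^\star$, which belongs to $C\tau_L^4Lr^2\,\mathcal U$.

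Finally, take the pair $(\mu,\Sigma)$ from the lower bound in Theorem~\ref{thm:main}. Let $I=J=1$, $\hat\xi_1=\mu$, $\mathcal M=\RR^K$ and $\mathcal U=\{U:0\preceq U\preceq\Sigma\}$. Then \eqref{eq:sdp} is feasible for $r=1$, whereas $\mathcal P(r)$ is empty for $r<\sqrt L/(\pi e)$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Concave Costs}

Maximizing a concave quadratic cost amounts to minimizing a convex quadratic $g(\xi)=\xi^\top P\xi+b^\top\xi$ over $\mathcal M\cap\MM$. We compare three lower bounds for this problem. The continuous bound $z_C$ is the infimum of $g$ over $\mathcal M$. The split bound $z_S$ is the infimum of $g(\mu)+\tr(P\Sigma)$ over all $\mu\in\mathcal M$ and $\Sigma\succeq0$ that satisfy \eqref{eq:split} for all $w\in\WW$. The hull bound $z_H$ is the infimum of $\EE g(\xi)$ over all $\MM$-valued vectors with mean in $\mathcal M$. It corresponds to convexifying the unconstrained mixed-integer problem exactly. Clearly $z_C\le z_S\le z_H$.

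\begin{prop}
If $z_C$ is finite, then $z_S-z_C\ge(z_H-z_C)/\alpha_L$.
\end{prop}

\begin{proof}
Let $(\mu,\Sigma)$ be feasible for $z_S$. Applying Theorem~\ref{thm:main} to $\Sigma+\delta\II$ and letting $\delta\to0$ gives $z_H\le g(\mu)+\alpha\tr(P\Sigma)$. Therefore
\[
g(\mu)+\tr(P\Sigma)=\Big(1-\frac1\alpha\Big)g(\mu)+\frac1\alpha\big(g(\mu)+\alpha\tr(P\Sigma)\big)\ge\Big(1-\frac1\alpha\Big)z_C+\frac1\alpha z_H.\qedhere
\]
\end{proof}

The case $\mathcal M=\RR^K$ is essentially the theorem of Aharonov and Regev \cite{AR}. The general case uses the exact mean.

\subsection{Inequalities of Higher Rank}

A split quadratic depends on a single integer linear form. One may hope to gain by admitting all valid quadratic inequalities in $k$ such forms. For $k\le L/\log L$, the next result limits the worst-case gain to a factor $O(\log^2L)$.

\begin{thm}
Let $1\le k<L=K$. There are $\mu$ and $\Sigma\succ0$ with the following properties. For every $T\in\ZZ^{k\times L}$, some $\ZZ^k$-valued vector has mean $T\mu$ and covariance $T\Sigma T^\top$. However, if a rounding of $\mu$ in $\ZZ^L$ has covariance at most $\beta\Sigma$, then
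\[
\beta\ge c\,L^{1-k/L}/\log^2(2k).
\]
\end{thm}

\begin{proof}
We use a consequence of Thunder's mean value formula \cite{Thunder}, see also \cite{SW}. For a Haar random lattice of determinant one in $\RR^L$ and $1\le j<L$, the expected number of primitive sublattices of rank $j$ and determinant at most $t$ is at most $C_0^{jL}L^{-j(L-j)/2}t^L$, where $C_0$ is an absolute constant. For $t=(L^{(1-j/L)/2}/(2C_0))^j$ this bound equals $2^{-jL}$, and the sum over $j$ is less than one. Hence there is a lattice $\Lambda$ of determinant one such that every nonzero sublattice $M\subseteq\Lambda^*$ of rank at most $k$ satisfies
\[
\nd(M)\ge\ell:=L^{(1-k/L)/2}/(2C_0).
\]

Identify $\ZZ^L$ with $\Lambda$. Let $\mu$ have squared distance at least $L/(2\pi e)$ from $\Lambda$, and put $\Sigma=(2\tau_k/\ell)^2\II$. The rows of a nonzero $T$ generate a sublattice $M\subseteq\Lambda^*$ of rank at most $k$. By both parts of Lemma~\ref{lem:round}, the projection of $\mu$ onto the span of $M$ has a rounding $\zeta$ in $M^*$ with covariance exactly $(2\tau_k/\ell)^2\II$ on that span. Then $T\zeta$ is integral and has the required moments. If $\mu$ has a rounding in $\Lambda$ with covariance at most $\beta\Sigma$, then taking traces gives $\beta(2\tau_k/\ell)^2\ge1/(2\pi e)$, as claimed.
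\end{proof}

\section{Conclusion}\label{sec:concl}

One-dimensional variance bounds determine the possible means and covariances of a mixed-integer random vector up to a factor $\Theta(L)$. This yields an approximate $\mathcal S$-lemma for integer parameters. It also yields conservative approximations of distributionally robust quadratic programs whose guarantees depend only on the number of integer parameters. We have made no attempt to optimize the constants. It remains open whether polynomially many fixed directions achieve the factor $O(\sqrt L)$ without logarithms, and what can be guaranteed when a polyhedral support constraint must hold almost surely.

\end{document}
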